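# Worst-Case Strength of Valid Inequalities for the Uncapacitated Concentrator Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much valid inequalities can improve the linear programming bound for uncapacitated concentrator location. Solutions are measured by their savings over installing a concentrator at every node. We construct instances on which all the families given by Labbé and Yaman for this problem, taken together, overestimate the optimal savings by a factor above 1.349. Without the $W-2$ inequalities, the factor is above 1.417. Conversely, no valid inequalities can improve the basic bound by a factor above $5/3$. This limit drops to $e^{1/e}<1.445$ when the arcs with positive savings form an acyclic graph, as in our instances. The proof of the general limit gives randomized approximation ratios of $3/5$ for the directed and $16/25$ for the undirected edge-weighted spanning star forest problem.

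**Keywords:** concentrator location, valid inequalities, integrality gap, spanning star forest

## 1. Introduction

This paper concerns the *Uncapacitated Concentrator Location Problem (UCL)*. Every node of a given set either hosts a concentrator or is attached to a node that hosts one, and both choices have costs. The *savings* of a solution are the cost of installing concentrators everywhere minus the cost of the solution. Maximizing the savings is a stable set problem.

Labbé and Yaman [9] study the polytope of this problem. They describe its clique inequalities, adapt the $W-2$ inequalities of Avella and Sassano [2], and introduce the $k$-triangle, $k$-leaf and 2-cycle inequalities. Our aim is to bound what can be gained by extending this list. We use the worst-case comparison of relaxations that Goemans [6] applies to the traveling salesman problem.

Table 1 collects the results. Here $R_0$ is the basic relaxation, $R_2$ includes all the above families, and $R_1$ includes all but the $W-2$ inequalities. The ratios refer to savings, not to costs, and the upper bounds concern the uncapacitated problem only.

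*Table 1.* Supremum of the ratio between the LP bound and the optimal savings.

| Arc savings | Relaxation | At least | At most |
|---|---|---|---|
| acyclic support | $R_0$, $R_1$ | $9/2^{8/3}>1.417$ | $e^{1/e}<1.445$ |
| acyclic support | $R_2$ | $40/(13\cdot 3^{3/4})>1.349$ | $e^{1/e}$ |
| arbitrary | $R_2$ | $1.349$ | $5/3$ |
| arbitrary | $R_0$ | $3/2$ | $5/3$ |
| 0 or 1 | $R_0$ | $3/2$ | $3/2$ |

Maximizing the savings is also known as the weighted spanning star forest problem. Nguyen et al. [11] give a $1/2$-approximation for undirected graphs with edge weights. Kutiel and Rawitz [8] obtain $1/2$ for a directed version with capacities. To our knowledge, no better ratio was known for edge weights. Chakrabarty and Goel [3] show that exceeding $10/11$ by a constant is NP-hard.

Better ratios are known for other weights on undirected graphs. Chen et al. [4] obtain 0.71 for unit weights and 0.64 for node weights, and Athanassopoulos et al. [1] exceed 0.80 for unit weights. We know of no earlier worst-case analysis of $R_1$ or $R_2$.

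Section 2 defines the relaxations. Section 3 gives the instances, in the form of a new family of valid inequalities. Section 4 proves the upper bounds and the approximation ratios.

## 2. Formulation and relaxations

Let $I$ be a set of $n\ge 2$ nodes and $A=\{(i,j): i,j\in I,\ i\ne j\}$. The variable $x_{ij}$ equals 1 if $i$ is assigned to $j$. Write
$$s_i=\sum_{j\ne i}x_{ij},\qquad y_i=1-s_i .$$
The relaxation $R_0$ consists of the vectors $x\in\mathbb R^A_+$ with
$$x_{ij}\le y_j\qquad \forall (i,j)\in A. \tag{1}$$
Its 0-1 points are the solutions of UCL, and $P_U$ is their convex hull. A node with $y_i=1$ is *open*.

Let $C_{ii}$ be the installation cost and $C_{ij}$ the assignment cost. The savings are $wx$, where $w_{ij}=C_{ii}-C_{ij}$. All our polytopes are closed under decreasing coordinates towards zero, so negative entries of $w$ can be replaced by 0. For $w\ge0$, $w\neq 0$, and a relaxation $R$, define
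$$\gamma(R,w)=\frac{\max\{wx:x\in R\}}{\max\{wx:x\in P_U\}} .$$
This is the factor by which a complete description of $P_U$ would improve the bound from $R$. The *support* of $w$ is the digraph of arcs with $w_{ij}>0$.

The following inequalities are valid for $P_U$ [9]. Nodes may be numbered in any way.

- The *$k$-triangle inequalities*, for $k\ge1$:
$$\sum_{i=1}^{2k}x_{i,i+1}+\sum_{\substack{1\le j<i\le 2k+1\\ i,j\text{ odd}}}x_{ij}\le k. \tag{2}$$
- The *$k$-leaf inequalities*, for $(i,j)\in A$ and $I'\subseteq I\setminus\{i,j\}$ with $|I'|=k\ge1$:
$$x_{ij}+(k-1)s_i+\sum_{t\in I'}(x_{ti}+x_{jt})\le k. \tag{3}$$
- The *2-cycle inequalities*, for $h\in\{1,4\}$:
$$2(x_{12}+x_{23}+x_{31})+\sum_{i=1}^3(x_{i4}+x_{4i})+\sum_{j\ge5}x_{hj}\le3. \tag{4}$$
- The *$W-2$ inequalities*. Let $W\subseteq I$ with $|W|\ge4$, and let $m:W\to W$ have no fixed point. With $V=m(W)$,
$$\sum_{i\in W\setminus V}s_i+\sum_{i\in V}\ \sum_{j\in W\setminus\{i\}:\,m(j)\ne i}x_{ij}\le|W|-2. \tag{5}$$

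Let $R_1$ be obtained from $R_0$ by adding (2)–(4) and all odd cycle inequalities of the conflict graph of (1). Let $R_2$ be obtained from $R_1$ by adding (5). Thus $P_U\subseteq R_2\subseteq R_1\subseteq R_0$.

## 3. Layered inequalities

### 3.1. Construction and validity

Fix integers $r\ge3$ and $L\ge1$, and put $N=r^2L$. We build a digraph $D$ whose nodes are grouped into *classes* of $N$ nodes. The classes are arranged in levels $0,\dots,L$.

Level 0 is a single class. For each class $Q$ of level $t<L$ and each $r$-element subset $B\subseteq Q$, level $t+1$ contains a new class $Q_B$. Every node of $Q_B$ has an arc to every node of $B$. Attaching new nodes to all subsets of a given size is a familiar device, used for example by Thomassen [13].

Let $I$ be the node set of $D$, and let $n_t$ be the number of nodes of level $t$. Set $w_{ij}=1/n_t$ if $(i,j)$ is an arc of $D$ with $i$ in level $t$, and $w_{ij}=0$ otherwise. Define
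$$g_r=\frac{(r-1)^{1-1/r}}{r}.$$
The number $g_r^{\,r}$ is Shearer's threshold for the local lemma [12], but we do not use his result.

**Proposition 1.** *The layered inequality*
$$wx\le g_r(L+2) \tag{6}$$
*is valid for $P_U$.*

**Proof:** Take a solution $x$. For a class $Q$, let $p_Q$ be the fraction of its nodes that are assigned along an arc of $D$. Let $a_t$ and $b_t$ be the averages of $p_Q$ and of $p_Q^{\,r}$ over the classes of level $t$. Let $d_t$ be the fraction of these classes with $p_Q>0$. Then $wx=\sum_{t=1}^La_t$.

By the inequality of arithmetic and geometric means,
$$p^r+1=p^r+(r-1)\cdot\frac1{r-1}\ge \frac p{g_r}\qquad(p\ge0).$$
Applying this to the classes with $p_Q>0$ gives $a_t/g_r\le b_t+d_t$.

Now draw $r$ nodes of $Q$ independently and uniformly. They are all assigned along arcs of $D$ with probability $p_Q^{\,r}$. They fail to be distinct with probability at most $r^2/N=1/L$. So at least a fraction $p_Q^{\,r}-1/L$ of the $r$-element subsets $B\subseteq Q$ contain no open node. For such a subset, $p_{Q_B}=0$. Hence
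$$b_t+d_{t+1}\le1+1/L\qquad(1\le t<L).$$
It follows that
$$\frac{wx}{g_r}\le d_1+b_L+\sum_{t=1}^{L-1}(b_t+d_{t+1})\le 2+(L-1)\Big(1+\frac1L\Big)\le L+2. \qquad\square$$

### 3.2. Comparison with the known families

Let $x^\delta$ have value $\delta$ on the arcs of $D$ and 0 elsewhere. Then $wx^\delta=Lr\delta$.

**Proposition 2.** *If $0\le\delta\le1/(r+1)$, then $x^\delta\in R_1$.*

**Proof:** Every node has $s_i\le r\delta$, so (1) holds. The odd cycle inequalities hold since $\delta\le1/4$.

In (2), node 1 and the $k$ even nodes each contribute at most $\delta$ as tails. Node 3 contributes at most $2\delta\le(r-1)\delta$. The other $k-1$ odd nodes each contribute at most $r\delta$. The total is at most $k(r+1)\delta\le k$.

Consider (3). If $x^\delta_{ij}=0$, the left hand side is at most $(k-1)r\delta+k\delta+r\delta\le k$. If $x^\delta_{ij}=\delta$, then $x^\delta_{ti}+x^\delta_{jt}\le\delta$ for each $t$, because $D$ is acyclic. The left hand side is then at most $\delta+(k-1)r\delta+k\delta\le k$.

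Again by acyclicity, the left hand side of (4) is at most $4\delta+3\delta+r\delta<3$. $\square$

The $W-2$ inequalities require a smaller value of $\delta$.

**Proposition 3.** *If $r=4$ and $\delta=5/26$, then $x^\delta\in R_2$.*

**Proof:** By Proposition 2, only (5) remains to be checked. Put $q=|W|$. For $i\in V$, let $e_i$ be the number of arcs of $D$ that leave $i$ and appear in (5). Put $\mu=\sum_{i\in V}(4-e_i)\ge0$.

The left hand side of (5) is at most $\frac5{26}(4q-\mu)$. This is at most $q-2$ if and only if $q+5(q+\mu)\ge52$. It is therefore enough to show that
$$q+\mu\ge10,\qquad\text{or}\qquad q+\mu\ge9\ \text{ and }\ q\ge7. \tag{7}$$
We may assume $q\le8$. Since $m$ has no fixed point, $|V|\ge2$.

Let $q_t$ be the number of nodes of $W$ in level $t$, with $q_{-1}=0$. Let $\mu_t$ be the contribution of level $t$ to $\mu$. A node $i\in V$ of level $t$ has $e_i\le q_{t-1}$. So $q_{t-1}+\mu_t\ge4$ whenever level $t$ meets $V$. If $\tau$ is the highest such level, then
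$$q+\mu\ge q_\tau+\sum_{t:\text{ level }t\text{ meets }V}(q_{t-1}+\mu_t). \tag{8}$$
We distinguish four cases.

1. *$|V|=2$.* Consider the arcs counted by the numbers $e_i$. None enters $V$, and at most one enters each node of $W\setminus V$. Thus $\mu\ge8-(q-2)$, and (7) holds.

2. *$V$ lies in one level $t$.* Put $v=|V|$. Each $j\in W$ is entered by at most $v-1$ of the counted arcs, since $m(j)\in V$. Hence $\mu\ge4v-(v-1)q_{t-1}$. Using $v+q_{t-1}\le q\le 8$, we get
$$q+\mu\ge5v-(v-2)(8-v)=(v-2)(v-3)+10\ge10 .$$

3. *$V$ meets at least three levels.* Then (8) gives $q+\mu\ge13$.

4. *$|V|\ge3$ and $V$ meets exactly two levels $t<\tau$.* Then (8) gives $q+\mu\ge q_\tau+8\ge9$, and we are done if $q_\tau\ge2$. Otherwise level $t$ contains at least two nodes of $V$. If $q_{t-1}\ge4$, then $q\ge7$. If $q_{t-1}\le3$, then $q_{t-1}+\mu_t\ge q_{t-1}+2(4-q_{t-1})\ge5$, and (8) gives $q+\mu\ge10$. $\square$

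**Theorem 1.** *For every $L\ge1$, there are instances with savings $w$ and $w'$, both with acyclic support, such that*
$$\gamma(R_1,w)\ge\frac{9}{2^{8/3}}\cdot\frac L{L+2},\qquad \gamma(R_2,w')\ge\frac{40}{13\cdot3^{3/4}}\cdot\frac L{L+2}.$$

**Proof:** By Proposition 1, a relaxation containing $x^\delta$ has ratio at least $Lr\delta/(g_r(L+2))$. Take $r=3$ and $\delta=1/4$ in Proposition 2, and $r=4$ and $\delta=5/26$ in Proposition 3. $\square$

In particular, for large $L$, the point of Proposition 3 lies outside $P_U$ even after division by 1.349. So $P_U$ has a facet outside the families of Section 2 whose right hand side is exceeded by more than 34% at a point of $R_2$.

## 4. Limits on the strength of valid inequalities

We round a point $x\in R_0$ to a random solution. For a node $i$, a *preference list* is a sequence $j_1,\dots,j_t$ of distinct other nodes, in nonincreasing order of $w_{ij}$, that includes every $j$ with $x_{ij}>0$. When $i$ is understood, write
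$$J_l=\{j_1,\dots,j_l\},\qquad \sigma_l=\sum_{j\in J_l}x_{ij}.$$
By the definition of $s_i$ and by (1),
$$\sigma_l\le s_i\qquad\text{and}\qquad\sigma_l\le\sum_{j\in J_l}y_j. \tag{9}$$

**Proposition 4.** *Suppose that, for all $i$ and $l$, a random solution assigns $i$ to a node of $J_l$ with probability at least $\rho\sigma_l$. Then its expected savings are at least $\rho\,wx$.*

**Proof:** Multiply the bound for $J_l$ by $w_{ij_l}-w_{ij_{l+1}}\ge0$, where $w_{ij_{t+1}}=0$. Then sum over $l$ and $i$. $\square$

We repeatedly use the inequality $z\le e^{z-1}$.

### 4.1. Acyclic support

The next result shows that, among acyclic instances, the limiting value of the first bound in Theorem 1 is within 2% of the best possible.

**Theorem 2.** *If the support of $w$ is acyclic, then $\gamma(R_0,w)\le e^{1/e}$.*

**Proof:** Let $x\in R_0$. We may assume that $x$ vanishes outside the support of $w$. Let the preference list of each node consist of its out-neighbors in this support. Put $\rho=e^{-1/e}$ and $c_j=\rho(1/e+s_j)$. Then
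$$c_j\le\rho\, e^{1/e+s_j-1}=e^{-y_j}\le1 .$$

Process the nodes in a fixed order in which each node follows its out-neighbors. When $i$ is reached, let $q_l$ be the unconditional probability that $J_l$ contains an open node, with $q_0=0$. Choose $\lambda_1,\dots,\lambda_t\in[0,c_i]$ such that
$$\sum_{h=1}^l\lambda_h(q_h-q_{h-1})=\min\{c_iq_l,\ \rho s_i\}\qquad\forall l. \tag{10}$$
This is possible because the increments of the right hand side lie between 0 and $c_i(q_l-q_{l-1})$.

If $j_h$ is the first open node on the list, assign $i$ to $j_h$ with probability $\lambda_h$, using fresh randomness. In all other cases, open $i$. Then (10) is the probability that $i$ is assigned to a node of $J_l$.

Each node $j$ is assigned with probability at most $\rho s_j$. Conditionally on all earlier decisions, it is assigned with probability at most $c_j$. Let $u$ be the node of $J_l$ that is processed first. By (9),
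$$1-q_l\le\rho s_u\prod_{j\in J_l\setminus\{u\}}c_j\le\rho\prod_{j\in J_l}e^{-y_j}\le e^{-1/e-\sigma_l}.$$
With $z=1/e+\sigma_l$, we obtain
$$c_iq_l\ge\rho z(1-e^{-z})\ge\rho(z-1/e)=\rho\sigma_l .$$
So (10) is at least $\rho\sigma_l$, and Proposition 4 applies. $\square$

### 4.2. Arbitrary support

In general there is no suitable processing order. We start by opening nodes independently, as Chen et al. [4] do. We then use a coloring of the first-choice arcs to open some nodes that have found no acceptable concentrator. Each node limits the concentrators it accepts, so that it remains available for this second step with probability at least $1/3$.

**Theorem 3.** *For every nonzero $w\ge0$, we have $\gamma(R_0,w)\le5/3$. If $w_{ij}=w_{ji}$ for all $(i,j)\in A$, then $\gamma(R_0,w)\le25/16$.*

**Proof:** We use the following constants.

| Case | $\theta$ | $\rho$ | $\alpha$ | $K$ |
|---|---|---|---|---|
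| general | $1/3$ | $3/5$ | $0.30$ | $0.823$ |
| symmetric | $1/2$ | $16/25$ | $0.28$ | $0.765$ |

In both cases,
$$\rho e^{\alpha/\rho}\le1,\qquad \rho e^{(\alpha-\theta/3)/\rho}\le K,\qquad K\rho e^{\alpha/\rho-1}\le\alpha,\qquad \frac13-\frac\theta9\le\alpha. \tag{11}$$
Indeed, the four left hand sides are below $0.990$, $0.8221$, $0.2996$, $0.297$ in the general case. They are below $0.992$, $0.7641$, $0.2791$, $0.278$ in the symmetric case. Also $(1-\theta)/3\le K/e$.

Let $x\in R_0$. Define $c_j=\max\{1/3,\ \alpha+\rho s_j\}$, and write $c(J)=\prod_{j\in J}c_j$. From these numerical bounds and $z\le e^{z-1}$, we get
$$c_j\le e^{-y_j},\qquad c_j-\frac\theta3\le Ke^{-y_j}, \tag{12}$$
$$(\alpha+\rho\sigma)(1-Ke^{-\sigma})\ge\rho\sigma\qquad\forall\sigma\ge0. \tag{13}$$

Let each preference list contain all $n-1$ other nodes, and let $\pi(i)$ be the first node on the list of $i$. Each component of the graph with edges $\{i,\pi(i)\}$ has at most one cycle. So this graph has a proper coloring with three colors.

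In the symmetric case, derive all lists from one strict ranking of the unordered pairs that is consistent with $w$. Then $\{\pi(i),\pi(\pi(i))\}$ ranks strictly above $\{i,\pi(i)\}$ unless $\pi(\pi(i))=i$. The graph is thus a forest, and two colors suffice. In either case, fix a proper coloring with $1/\theta$ colors.

We make the following random choices, all independently.

1. Choose a color uniformly, and let $Z$ be the set of nodes of that color.
2. *Mark* each node $j$ with probability $c_j$.
3. For each $i$, choose an initial segment $B_i$ of its list as follows. Let $l_i\ge0$ be the largest $l$ with $c_i\,c(J_l)\ge1/3$, where $J_0=\emptyset$. If $l_i=n-1$, take $B_i=J_{n-1}$. Otherwise choose between $J_{l_i}$ and $J_{l_i+1}$ so that the expectation of $c_i\,c(B_i)$ is $1/3$.

Call $i$ *stranded* if all nodes of $B_i\cup\{i\}$ are marked. Every node is stranded with probability at least $1/3$, with equality if $l_i<n-1$.

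Open all unmarked nodes and all stranded nodes outside $Z$. Assign every other node to the first open node on its list. An open node exists: if all nodes are marked, then all are stranded, and $Z\ne I$.

Fix $i$ and $l\ge1$, and put $\pi=\pi(i)$ and $B=J_l\cap B_i$. Consider two disjoint events:

- $E_1$: node $i$ is marked and some node of $B$ is unmarked.
- $E_2$: node $i$ is in $Z$, all nodes of $B\cup\{i\}$ are marked, and $\pi$ is stranded.

Under $E_1$, node $i$ is marked and not stranded, and $J_l$ contains an open node. Under $E_2$, node $i$ is not open, while $\pi\notin Z$ is open. In both cases $i$ is assigned to a node of $J_l$.

Let $b$ be the probability that all nodes of $B\cup\{i\}$ are marked. Let $b'\ge b$ be the corresponding probability for $(B\cup\{i\})\setminus\{\pi\}$. Then $\Pr(E_1)=c_i-b$.

To bound $\Pr(E_2)$, condition on $B_i$ and $B_\pi$. Apart from $i\in Z$, the event requires that all nodes of $(B\cup\{i\})\setminus\{\pi\}$ and of $B_\pi\cup\{\pi\}$ are marked. For any two sets, $c(S\cup T)\ge c(S)\,c(T)$. Since $Z$, $B_i$ and $B_\pi$ are independent, $\Pr(E_2)\ge\theta b'/3$. So $i$ is assigned to a node of $J_l$ with probability at least
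$$c_i-b+\frac{\theta b'}3. \tag{14}$$

If $l\le l_i$, then $B=J_l$, and this set contains $\pi$. By (9), (12) and (13), the value of (14) is
$$c_i\Big[1-c(J_l\setminus\{\pi\})\Big(c_\pi-\frac\theta3\Big)\Big]\ge(\alpha+\rho\sigma_l)(1-Ke^{-\sigma_l})\ge\rho\sigma_l .$$

If $l>l_i$, then $B=B_i$ and $b=1/3$. By (11), the value of (14) is at least
$$c_i-\frac13+\frac\theta9\ge\rho s_i\ge\rho\sigma_l .$$
Proposition 4 completes the proof. $\square$

**Corollary 1.** *For the spanning star forest problem with nonnegative edge weights, there are randomized polynomial time algorithms whose expected weight is at least $3/5$ of the optimum in directed graphs and at least $16/25$ of the optimum in undirected graphs.*

**Proof:** Orient stars towards their centers and give absent arcs weight 0. Solve the linear program over $R_0$ and apply the rounding of Theorem 3. Then discard the absent arcs. $\square$

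The *imperfection ratio* of a graph is the least $t$ such that its clique relaxation is contained in $t$ times its stable set polytope [5].

**Corollary 2.** *The imperfection ratio of the conflict graph of UCL is at most $5/3$, and it exceeds $1.417$ for all sufficiently large $n$.*

**Proof:** By [9, Proposition 14], the maximal clique inequalities are (1) and the case $k=1$ of (2). So the clique relaxation lies between $R_1$ and $R_0$. Apply Theorems 1 and 3, adding nodes with zero savings as needed. $\square$

### 4.3. Coefficients 0 and 1

For 0-1 coefficients we can determine the worst case exactly: no inequality is stronger than the triangle inequality, the case $k=1$ of (2). The proof uses the set covering heuristic of Goldschmidt et al. [7], which finishes a greedy phase with a matching.

**Proposition 5.** *If $w\in\{0,1\}^A$ is nonzero, then $\gamma(R_0,w)\le3/2$. Equality holds if the support of $w$ is a directed triangle.*

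**Proof:** For a directed triangle, the optimum is 1, and the point with value $1/2$ on its three arcs is in $R_0$.

For the upper bound, let $S_j=\{j\}\cup\{i:w_{ij}=1\}$. If $p$ of these sets cover $I$, opening the corresponding nodes gives savings at least $n-p$.

As long as some set covers at least three uncovered nodes, select it. Let $U$ be the set of nodes left uncovered. Let $G$ be the graph on $U$ whose edges are the sets $S_j\cap U$ of size two, and let $\nu$ be its matching number. Then $U$ can be covered by $|U|-\nu$ further sets. So the optimal savings are at least $\frac23(n-|U|)+\nu$.

The fractional matching number of $G$ is at most $\frac32\nu$ (see [10]). By duality, $G$ has a fractional vertex cover $\beta\in[0,1]^U$ of total weight at most $\frac32\nu$. Since $|S_j\cap U|\le2$, we have $\sum_{i\in S_j\cap U}(1-\beta_i)\le1$ for each $j$.

Let $x\in R_0$ vanish outside the support of $w$. By (1), $\sum_{j:\,i\in S_j}y_j\ge y_i+s_i=1$ for each $i$. Hence
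$$\sum_jy_j\ge\sum_{i\in U}(1-\beta_i)\sum_{j:\,i\in S_j}y_j\ge|U|-\tfrac32\nu .$$
Therefore $wx=n-\sum_jy_j\le n-|U|+\frac32\nu$, which is at most $3/2$ times the optimum. $\square$

The bounds in the other rows of Table 1 do not meet. In particular, it remains open whether some valid inequality with general coefficients is stronger than the triangle inequality relative to $R_0$. By Theorem 2, its support would have to contain a directed cycle.
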